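# Questioning a Possibly Non-Cooperative Player: Exact Fixed-Length Trade-offs in Twenty Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that questions an interlocutor may have to complete a task while also deciding whether the interlocutor is cooperating. We study the cost of doing both in a twenty-questions game with unrestricted questions and a fixed, large number of rounds. Cooperative answers pass through a known memoryless channel. A non-cooperative player uses the goal and the dialogue history to choose answer distributions from known convex sets with full support.

When false accusations need only have vanishing probability, we determine the exact trade-off between search rate and detection exponents, against any finite list of non-cooperative types. When both detection errors must decay exponentially, we give an explicit rate achievable against any single type. We prove it optimal for a class containing spamming and symmetric binary contradiction, and whenever cooperative answers are noiseless. If the goal is revealed before the verdict, we obtain the exact rate for every type. This settles the two-state, full-support case of an open problem in closed-loop communication and sensing.

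## 1 Introduction

A dialogue system has a limited number of turns and two uses for each. It can advance its task, or it can check whether its interlocutor is helping. Sicilia et al. (2022) study this tension in a version of *GuessWhat?!* (de Vries et al., 2017). Their question-player must name a secret object and also say whether the answer-player was cooperative. Their analysis suggests that pursuing the first objective serves the second. It rests on an upper bound on the error, however, and does not say what the best policy achieves. We therefore ask:

> *How much task progress must be given up to detect non-cooperation with a prescribed reliability, and which questions give up the least?*

We work in the twenty-questions idealization of their game, where any question about the secret may be asked. Progress is measured by the rate at which candidate objects are eliminated. Reliability is measured by error exponents.

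A small example shows what matters. Suppose the question-player has concluded that the object is a fruit. It can now ask "Is it red?" or "Is it a red fruit?" If its conclusion is right, the two questions have the same answer. If it has been misled, the true answer to the second question is *no*, and this stays so for every later question of that kind. The answer-player must then produce a plausible mix of answers from a constant truth. We call the answer that a question assigns to eliminated objects a *trap*.

Our first result, Theorem 4.1, is an exact formula for the trade-off when false accusations need only have vanishing probability. Policies with traps attain it.

Our second result, Theorem 4.2, treats the error studied by Sicilia et al., which counts false accusations as well as misses. We construct a policy that gathers evidence on a nonincreasing schedule. It abandons the task when the evidence falls behind. Its rate is an explicit integral. We prove this rate optimal under each of three conditions, which cover spamming, symmetric binary contradiction, and noiseless cooperation. If the goal is revealed before the verdict, a corresponding formula is exact without these conditions. The general case with a hidden goal remains open.

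Finally, Theorem 4.3 shows that interaction is essential. In binary examples, questions fixed in advance have detection exponent zero at the full search rate, while adaptive questions have a positive one.

## 2 Related Works

**Detecting Non-Cooperative Dialogue.** Sicilia et al. (2022) bound the cooperation-identification error in terms of object-identification errors. They also report three human strategies: spamming, absolute contradiction, and alternate goal objects. We return to these in Section 5.

**Search with Lies.** Adaptive questioning with noisy answers is equivalent to channel coding with feedback (Berlekamp, 1964; Pelc, 2002). Tchamkerten and Telatar (2006) and Mahajan and Tatikonda (2009) allow an unknown channel. They study the decoding error of variable-length codes, whereas we fix the length and ask for the channel to be identified.

**Joint Communication and Sensing.** When the detector knows the message and the encoder does not adapt, the trade-off between rate and detection exponent is known (Joudeh and Willems, 2022; Chang et al., 2023). For adaptive encoders, Chang et al. give an inner bound and leave the exact region open. Corollary 4.1 determines it for two states with fully supported sensing channels. For a detector that does not know the message, Weinberger and Merhav (2017) and Chang et al. give achievable exponents without feedback. We know of no earlier exact trade-off for such a detector with feedback.

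**Related Information Theoretic Work.** Our policies borrow a device from Kudryashov (1979) and Borade et al. (2009): send new data if earlier data were decoded correctly, and a constant symbol otherwise. Our trap term is a version of the red-alert exponent of Borade et al., who use it to protect selected bits over a known channel.

Without a search task, the optimal exponents are due to Hoeffding (1965) and, for adaptive inputs, Hayashi (2009). Brandão et al. (2020) treat adaptive adversaries restricted to convex sets. Theorem 4.3(b) uses a transportation argument in the style of Polyanskiy and Wu (2016). Vora and Kulkarni (2024) relate the Shannon capacity of a graph to a different problem about strategic senders.

## 3 The Dialogue Game

**Initialization.** A goal $Y$ is drawn uniformly from $M$ objects. Independently, the answer-player is made non-cooperative ($\mathtt{NC}$) with a fixed probability $\mathbf p_{\mathtt{NC}}\in(0,1)$. Otherwise it is cooperative ($\mathtt{CP}$).

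**Players.** Fix finite sets $\mathcal X$ of true answers and $\mathcal A$ of spoken answers. A *question* is any map $q$ from objects to $\mathcal X$. When $q(Y)=x$, the cooperative player draws its answer afresh from a distribution $W_x$ on $\mathcal A$.

A non-cooperative *type* is a family $\mathcal V=(\mathcal V_x)_{x\in\mathcal X}$ of nonempty compact convex sets of fully supported distributions on $\mathcal A$. A *strategy* of this type answers from a member of $\mathcal V_{q(Y)}$. It chooses that member using the goal, the history, and the current question.

**Gameplay.** There are exactly $n$ rounds. In round $i$, the question-player's policy selects $q_i$, possibly at random, from the history $H_{i-1}=(q_1,A_1,\dots,q_{i-1},A_{i-1})$. It then hears the answer $A_i$.

**Objectives.** The question-player outputs an object $o(H_n)$ and a verdict $c(H_n)\in\{\mathtt{CP},\mathtt{NC}\}$. This is the *hidden* game, and it is our default. In the *revealed* game, the goal is disclosed after the object is guessed, so the verdict is $c(Y,H_n)$.

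## 4 A Theoretical Model

### 4.1 Setup

**Key Terms.** Logarithms are natural. We write $D$ for relative entropy and $\mathrm{kl}$ for its binary case. Put $D(Q\|\mathcal V_x)=\min_{v\in\mathcal V_x}D(Q\|v)$, which is continuous and convex in $Q$.

For a distribution $P$ on $\mathcal X$, let $PW=\sum_xP(x)W_x$. Let $I(P)$ be the mutual information across $W$, and let $C=\max_PI(P)$. Define the *live* and *trap* terms

$$L(P)=\sum_xP(x)\,D(W_x\|\mathcal V_x),\qquad T(P,x')=D(PW\|\mathcal V_{x'}).$$

Also put $T(P)=\max_{x'}T(P,x')$ and $D^*=\max_xD(W_x\|\mathcal V_x)$.

A *design* $\mu$ is a finitely supported distribution on pairs $(P,x')$. Each pair describes a question that splits the remaining candidates in proportions $P$ and assigns $x'$ to every eliminated object.

**Error.** Let $\mathbb P$ be the law of the game under cooperation, and $\mathbb Q_\sigma$ its law under a strategy $\sigma$ of the given type. Define

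$$\mathbf{oer}=\mathbb P(o\ne Y),\qquad \alpha=\mathbb P(c=\mathtt{NC}),\qquad \beta=\sup_\sigma\mathbb Q_\sigma(c=\mathtt{CP}).$$

The cooperation-identification error is $\mathbf{cer}=(1-\mathbf p_{\mathtt{NC}})\alpha+\mathbf p_{\mathtt{NC}}\beta$.

**Definition 4.1.** A sequence of question-players, indexed by $n$, has

- *rate* $R$ if $\liminf\frac1n\ln M\ge R$ and $\mathbf{oer}\to0$;
- *miss exponent* $E$ if $\alpha\to0$ and $\beta\le\exp(-nE+o(n))$;
- *accusation exponent* $F$ if $\alpha\le\exp(-nF+o(n))$.

Thus $\mathbf{cer}$ has exponent $E>0$ exactly when the last two conditions hold with $F=E$.

**Applicability to Distinct Contexts.** Reading $Y$ as a message and $q_i(Y)$ as a channel input turns a policy into a feedback code, and conversely. Our results therefore also describe a receiver that must decode a message and test the channel.

### 4.2 Characterizing the Miss Exponent

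**Theorem 4.1.** *Let $\mathcal V^1,\dots,\mathcal V^K$ be types with terms $L_k,T_k$, and let $R,E_1,\dots,E_K\ge0$. Some sequence of question-players has rate $R$ and miss exponent $E_k$ against each $\mathcal V^k$ if and only if some design $\mu$ satisfies*

$$R\le\mathbf E_\mu I(P),\qquad E_k\le\min\{\mathbf E_\mu L_k(P),\ \mathbf E_\mu T_k(P,x')\}\quad\text{for all }k.$$

**Remarks.** For one type and $0\le E\le D^*$, the largest rate is therefore

$$\mathcal R(E)=\max\{\mathbf E_\mu I(P):\ \mathbf E_\mu L(P)\ge E,\ \mathbf E_\mu T(P)\ge E\}.$$

For the revealed game we will use

$$\mathcal R^{\rm rev}(E)=\max\{I(P):L(P)\ge E\}.$$

Both programs are feasible: concentrate $P$ on an answer attaining $D^*$. Both functions are concave and nonincreasing. They are upper semicontinuous by compactness, and hence continuous on $[0,D^*]$.

**Interpretation.** There are two ways to escape detection. The answer-player can imitate a cooperative player who has the true goal, at cost $L$ per round. It can instead let the goal be eliminated and imitate the answers that the question-player expects, at cost $T$ per round. The theorem says that, against an optimal policy, the cheaper of these determines the exponent.

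### 4.3 Characterizing Cooperation Identification Error

We now fix one type and require both errors to decay exponentially. Put

$$B_{x,x'}(r)=\min\{D(Q\|\mathcal V_{x'}):D(Q\|W_x)\le r\},\qquad B(r)=\max_xB_{x,x}(r).$$

This is Hoeffding's trade-off for *control questions*, which assign the same true answer to all objects. The function $B$ is convex, nonincreasing and nonnegative, with $B(0)=D^*$.

For $E,F>0$ and $0\le t<1$, define

$$h(t)=E-(1-t)\,B\!\left(\frac F{1-t}\right),\qquad h(1)=E.$$

Informally, $nh(t)$ is the evidence needed by round $nt$ if control questions are to finish the test in the remaining rounds. When $E\le B(F)$, define the *schedule*

$$g(t)=\min\{\kappa,h'(t)\},\qquad \kappa=\sup_{0<t\le1}\frac{h(t)}t,$$

where $h'$ is the right derivative.

**Definition 4.2.** A type is *contrarian* if $B_{x,x'}(r)\le B_{x,x}(r)$ for all $x,x'$ and $r\ge0$.

Such a player resembles the cooperative response to $x$ least when $x$ is true.

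**Theorem 4.2.** *Fix one type and $E,F>0$. Require miss exponent $E$ and accusation exponent $F$. If $E>B(F)$, this is impossible in both games. If $E\le B(F)$, the following hold.*

*(a) In the revealed game, the largest rate is $\int_0^1\mathcal R^{\rm rev}(g(t))\,dt$.*

*(b) In the hidden game, the rate $\int_0^1\mathcal R(g(t))\,dt$ is achievable.*

*(c) The rate in (b) is the largest possible under any one of these conditions:*

1. *the type is contrarian;*
2. *$T(P)\ge L(P)$ for all $P$;*
3. *every $W_x$ is a point mass.*

**Remarks.** Taking $F=E$ gives the trade-off for $\mathbf{cer}$. The object error is required only to vanish, and our policy uses this freedom.

**Interpretation.** The schedule is nonincreasing, so the checking is concentrated early. Even the best possible detection leaves room for the task. Suppose every $W_x$ has full support, and put $\bar r=\max_x\min_{v\in\mathcal V_x}D(v\|W_x)$. Then $B(r)=0$ for $r\ge\bar r$, so $g$ vanishes on the last fraction $F/\bar r$ of the dialogue. The rate is therefore at least $CF/\bar r$, even when $E=B(F)$.

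**Application to Sensing.** In the closed-loop mono-static model of Chang et al. (2023), a fixed unknown state $z$ selects a finite memoryless channel with two outputs. One output goes to a receiver, who decodes the message. The other, the sensing output, returns to the transmitter, who may adapt its inputs and must identify $z$. A pair $(R,E)$ is achievable if decoding error vanishes at rate $R$ and detection error has exponent $E$. Both errors are maximized over messages and states.

**Corollary 4.1.** *Suppose $z\in\{0,1\}$, the sensing channels $W^0,W^1$ have full support, and $E>0$. Form $B_z$, $g_z$ and $\mathcal R_z^{\rm rev}$ with $W=W^z$, $\mathcal V_x=\{W_x^{1-z}\}$ and $F=E$, taking $I$ to be the mutual information of the receiver's channel in state $z$. Then $(R,E)$ is achievable if and only if, for both $z$,*

$$E\le B_z(E)\qquad\text{and}\qquad R\le\int_0^1\mathcal R_z^{\rm rev}(g_z(t))\,dt.$$

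If a unique input maximizes the Chernoff information, the inner bound of Chang et al. gives rate zero at the largest exponent. The true rate there is positive whenever both receiver channels have positive capacity.

### 4.4 Analyzing Communication Strategies

In the *binary game*, $\mathcal X=\mathcal A=\{0,1\}$. The cooperative player flips the true answer with probability $p\in(0,\frac12)$. The non-cooperative player flips it with probability $s\in(0,1)$. Here $C=\mathrm{kl}(p\|\frac12)$.

**Proposition 4.1.** *For $0\le R\le C$, let $u_R\in[p,\frac12]$ solve $\mathrm{kl}(u_R\|\frac12)=C-R$, and put $\bar s=\max\{s,1-s\}$. The largest miss exponent at rate $R$ in the binary game is*

$$\min\{\mathrm{kl}(p\|s),\ \mathrm{kl}(u_R\|\bar s)\}.$$

Call a policy *scripted* if its questions are deterministic and fixed in advance. Recall that the Shannon capacity $\Theta(G)$ of a graph is the limit, and also the supremum, of the $n$th root of the independence number of its $n$th strong power (Shannon, 1956).

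**Theorem 4.3.** *Restrict to scripted policies.*

*(a) In the binary game with $p<s\le\frac12$, the largest miss exponent at rate $R\in[0,C]$ is $\min\{\mathrm{kl}(p\|s),C-R\}$.*

*(b) If instead $\frac12<s\le1-p$, it is at most $C-R+\sqrt{2(C-R)}\,\ln\frac s{1-s}$.*

*(c) Drop the full-support assumption. For every graph $G$ on $N$ vertices, there is a game with memoryless answer-players whose largest rate at miss exponent $\ln N$ is $\ln\Theta(G)$.*

**Interpretation.** Scripted and adaptive policies both reach rate $C$, so search rate alone cannot distinguish them. At that rate, however, scripted policies have exponent zero for all $s\in(p,1-p]$. Adaptive policies have a positive exponent throughout this range, except at $s=\frac12$. Part (c) shows that a formula for all scripted games would also determine the Shannon capacity of every graph.

### 4.5 Proofs

We use Fano's inequality, random coding and the method of types as in Cover and Thomas (2006). We also use the following consequence of data processing. For every strategy $\sigma$,

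$$(1-\alpha)\ln(1/\beta)-\ln2\le D(\mathbb P\|\mathbb Q_\sigma),\tag{1}$$

where the laws may be restricted to any variables that determine the verdict.

#### Theorem 4.1

We first give three lemmas. The first is standard.

**Lemma 4.1.** *Let $v^*$ attain $D(Q\|\mathcal V_x)$, and call $\psi=\ln(Q/v^*)$ the score of $(Q,\mathcal V_x)$. Its mean under $Q$ is $D(Q\|\mathcal V_x)$. Suppose each $\psi_i$ is the score of a fixed pair $(Q_i,\mathcal V_{x_i})$, and each $A_i$ has conditional law in $\mathcal V_{x_i}$ given the past. Then*

$$\Pr\Big(\sum_i\psi_i(A_i)\ge b\Big)\le\exp(-b).$$

*Proof.* Let $v\in\mathcal V_x$. The derivative of $D(Q\|(1-\theta)v^*+\theta v)$ at $\theta=0$ is $1-\sum_av(a)Q(a)/v^*(a)$. It is nonnegative by optimality of $v^*$. So each $\exp\psi_i(A_i)$ has conditional mean at most one. Apply Markov's inequality to their product. ∎

**Lemma 4.2.** *Fix $\eta>0$, designs $\mu_1,\dots,\mu_J$, and numbers $0\le g_{jk}\le\min\{\mathbf E_{\mu_j}L_k(P),\mathbf E_{\mu_j}T_k(P,x')\}$. There are policies with $J$ blocks of $\ell$ rounds, each block followed by a check, such that:*

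1. *$\ln M\ge\ell\sum_j(\mathbf E_{\mu_j}I-\eta)$;*
2. *under cooperation, all checks pass and $o=Y$ with probability tending to one as $\ell\to\infty$;*
3. *for every goal, every strategy of type $k$, and $0\le m\le J$,*

$$\Pr(\text{the first }m\text{ checks pass})\le(J+1)\exp\Big(-\ell\Big[\sum_{j\le m}g_{jk}-D_k^*-J\eta\Big]\Big).\tag{2}$$

*Proof.* **Codes and tests.** For block $j$, choose pairs $(P_i,x_i')_{i\le\ell}$ in the support of $\mu_j$ whose empirical distribution tends to $\mu_j$. Draw $M_j=\lceil\exp(\ell(\mathbf E_{\mu_j}I-\eta))\rceil$ codewords, with independent entries $w_i\sim P_i$. We define two tests on the block's answers.

- The *live test for a codeword $w$* sums the scores of $(W_{w_i},\mathcal V^k_{w_i})$.
- The *trap test* sums the scores of $(P_iW,\mathcal V^k_{x_i'})$.

Each passes if its sum is at least $\ell(g_{jk}-\eta)$ for every $k$.

Suppose a uniformly chosen codeword is sent through $W$. Averaged over codebooks, it is decoded correctly with probability tending to one. Under the same average, the pairs $(w_i,A_i)$ are independent. The scores are almost surely bounded, with means $L_k(P_i)$ and $T_k(P_i,x_i')$. So both tests pass with probability tending to one. Fix codebooks for which all three events have probability tending to one.

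**The policy.** Identify objects with tuples $(y_1,\dots,y_J)$, where $y_j\in\{1,\dots,M_j\}$. After block $j$, decode a digit $\hat y_j$. An object is *live* if it agrees with all digits decoded so far.

In round $i$ of block $j$, map each live object $y$ to the $i$th entry of codeword $y_j$. Map all other objects to $x_i'$. The check passes if both the trap test and the live test for the decoded codeword pass. The final guess is $(\hat y_1,\dots,\hat y_J)$.

Item 1 is immediate. Under cooperation, $Y_j$ is uniform and independent of earlier blocks, so item 2 follows by a union bound.

**Non-cooperative play.** Split the event in (2) according to the first block $j^*\le m$ with $\hat y_{j^*}\ne Y_{j^*}$. Set $j^*=m+1$ if there is none.

In each block $j<j^*$, the goal starts live and the live test for its own codeword passes. In each block $j^*<j\le m$, the goal starts eliminated and the trap test passes. By Lemma 4.1, each of these events has probability at most $\exp(-\ell(g_{jk}-\eta))$, given the earlier blocks.

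Multiply these bounds. At most one block is omitted, and its $g_{jk}$ is at most $D_k^*$. Summing over $j^*$ gives (2). ∎

For the converses, fix any policy. Let $P_i$ be the conditional law of $q_i(Y)$ given $(H_{i-1},q_i)$ under $\mathbb P$, defined arbitrarily on null histories. Let $Y'$ be an independent uniform object. Superscripts denote marginal laws, and expectations are under $\mathbb P$.

**Lemma 4.3.** *We have*

$$(1-\mathbf{oer})\ln M-\ln2\le\sum_{i\le n}\mathbf E\,I(P_i).\tag{3}$$

*Moreover, each type has strategies $\sigma_L,\sigma_T$ such that, for all $m\le n$,*

$$D\big(\mathbb P^{Y,H_m}\big\|\mathbb Q_{\sigma_L}^{Y,H_m}\big)=\sum_{i\le m}\mathbf E\,L(P_i),\tag{4}$$

$$D\big(\mathbb P^{H_m}\big\|\mathbb Q_{\sigma_T}^{H_m}\big)\le\sum_{i\le m}\mathbf E\,T(P_i,q_i(Y')).\tag{5}$$

*Proof.* Given $H_{i-1}$, the question $q_i$ is independent of $Y$. The mutual information between $Y$ and $H_n$ is therefore $\sum_i\mathbf E\,I(P_i)$, and Fano's inequality gives (3).

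When the true answer is $x$, let $\sigma_L$ use a minimizer for $D(W_x\|\mathcal V_x)$. The chain rule gives (4).

Let $\sigma_T$ use a minimizer for $D(P_iW\|\mathcal V_x)$ instead. Under $\mathbb P$, the answer has law $P_iW$ given $(H_{i-1},q_i)$. So for each object $y$, the chain rule gives

$$D\big(\mathbb P^{H_m}\big\|\mathbb Q_{\sigma_T}^{H_m}(\cdot\mid Y=y)\big)=\sum_{i\le m}\mathbf E\,T(P_i,q_i(y)).$$

Average over $y$ and use convexity in the second argument. ∎

*Proof of Theorem 4.1.* For sufficiency, apply Lemma 4.2 with $\mu_j=\mu$, $g_{jk}=E_k$ and $\ell=\lfloor n/J\rfloor$. Ignore leftover rounds, and declare $\mathtt{NC}$ if any check fails. This gives rate $R-\eta$ and miss exponents $E_k-D_k^*/J-\eta$. Now let $J\to\infty$ and $\eta\to0$ sufficiently slowly with $n$.

For necessity, let $\mu_n$ be the law of $(P_i,q_i(Y'))$ with $i$ uniform. This design is the same for all types. By (1) and (3)–(5), it satisfies the required inequalities up to $o(1)$.

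As $\mu$ ranges over designs, the vector of the means of $I$, $L_k$ and $T_k$ ranges over the convex hull of a compact subset of $\mathbb R^{2K+1}$. That hull is compact, so a limit point supplies the required design. ∎

#### Theorem 4.2

**Lemma 4.4.** *The function $h$ is continuous and concave, with $0\le h'\le D^*$. If $E\le B(F)$, then $g$ is nonincreasing with values in $[0,D^*]$. There is then $t_0\in[0,1]$ such that $g$ is constant on $[0,t_0)$ and*

$$\int_0^tg\ge h(t)\quad\text{for all }t,\qquad\text{with equality for }t\ge t_0.\tag{6}$$

*Proof.* The perspective $u\mapsto uB(F/u)$ is convex on $(0,\infty)$ and lies between $0$ and $uD^*$. It thus extends continuously to $u=0$, and its slopes lie in $[0,D^*]$. This proves the first sentence. The monotonicity and range of $g$ follow, since $\kappa\ge E>0$.

The condition $E\le B(F)$ says $h(0)\le0$. If $h(0)=0$, then $\kappa=h'(0)$ and $g=h'$, so take $t_0=0$. Otherwise $\kappa$ is attained at some $t_0>0$, and the line $\kappa t$ supports $h$ there. Hence $g=\kappa$ before $t_0$ and $g=h'$ afterwards, which gives (6). ∎

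*Claim.* The rates in (a) and (b) are achievable.

*Proof.* We start with (b). Fix $J$ and $\eta$. Ignoring fewer than $J$ rounds, assume $n=J\ell$. Let $g_j$ be the average of $g$ on $[\frac{j-1}J,\frac jJ]$, and let $\mu_j$ attain $\mathcal R(g_j)$ with the best trap for each $P$. Run the policy of Lemma 4.2. If the first $J-1$ checks pass, finish the search and declare $\mathtt{CP}$.

Otherwise, let $m<J$ be the first failed check. Put $N=n(1-m/J)$ and $r=F/(1-m/J)$, and choose $x$ with $B_{x,x}(r)=B(r)$. For the remaining $N$ rounds, map every object to $x$. Declare $\mathtt{CP}$ exactly when the empirical distribution $\hat Q$ of these answers satisfies $D(\hat Q\|W_x)\le r$.

Under cooperation, the search is abandoned with vanishing probability. So $\mathbf{oer}\to0$, and by concavity the rate is at least $\int_0^1\mathcal R(g)-\eta$.

Under cooperation, the control answers are independent with law $W_x$, whatever happened before. Since $Nr=nF$, the method of types gives $\alpha\le(n+1)^{|\mathcal A|}\exp(-nF)$.

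Now fix a non-cooperative strategy. On the event $\hat Q=Q$, the scores of $(Q,\mathcal V_x)$ sum to $ND(Q\|\mathcal V_x)$. By Lemma 4.1 and a union bound over $Q$, the conditional probability of the verdict $\mathtt{CP}$ is at most

$$(n+1)^{|\mathcal A|}\exp(-NB(r))=(n+1)^{|\mathcal A|}\exp\big(-n[E-h(m/J)]\big).$$

Set $m=J$ when the first $J-1$ checks pass. The right-hand bound then holds trivially. By (2) and (6), each value of $m$ has probability at most

$$(J+1)\exp\big(-n[h(m/J)-2D^*/J-\eta]\big).$$

Multiplying and summing over $m$ gives miss exponent $E-2D^*/J-\eta$. Let $J\to\infty$ and $\eta\to0$ slowly.

For (a), generate block $j$'s code from a distribution attaining $\mathcal R^{\rm rev}(g_j)$, and omit the trap test. Map each object $y$ to its own codewords through the first block $m(y)<J$ in which the live test for its own codeword fails. Afterwards, map it to the control symbol for $m(y)$. Set $m(y)=J$ if there is no such block. Decode blockwise, and form the verdict as above using $m(Y)$.

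By Lemma 4.1, the event $m(Y)=m$ has non-cooperative probability at most $\exp(-\ell\sum_{j<m}(g_j-\eta))$. The other estimates are unchanged. Both detection bounds hold for each goal separately. ∎

We prove the converses for (a) and (c)(1) together, using this notation.

| Case | Observation $O_i$ | $d(P)$ | $\mathcal R_*$ | Initial strategy |
|---|---|---|---|---|
| Revealed | $(Y,H_i)$ | $L(P)$ | $\mathcal R^{\rm rev}$ | $\sigma_L$ |
| Hidden, contrarian | $H_i$ | $T(P)$ | $\mathcal R$ | $\sigma_T$ |

For a contrarian type, convexity and Definition 4.2 at $r=0$ give

$$T(P,x')\le\sum_xP(x)D(W_x\|\mathcal V_{x'})\le L(P).$$

So in both cases

$$0\le d(P)\le D^*,\qquad I(P)\le\mathcal R_*(d(P)).\tag{7}$$

Define $G_n(t)=\int_0^t\mathbf E\,d(P_{\lceil nu\rceil})\,du$.

*Claim.* If the exponents $E,F$ are attained, then

$$\liminf_nG_n(t)\ge h(t)\qquad\text{for every }t\in[0,1].\tag{8}$$

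*Proof.* Since $G_n$ is nondecreasing and $h$ is continuous, it suffices to treat $t<1$. Put $m=\lfloor nt\rfloor$. Fix $0<r<F/(1-t)$ and $b>b'>\liminf_nG_n(t)$. Choose $Q_{xx'}$ and $v_{xx'}\in\mathcal V_{x'}$ with

$$D(Q_{xx'}\|W_x)\le r,\qquad D(Q_{xx'}\|v_{xx'})\le B(r).$$

For a contrarian type these exist for all pairs. In the revealed case we need only $x=x'$, where they always exist.

**A strategy.** Let $\pi_i$ be the law of $q_i(Y)$ given $(O_{i-1},q_i)$ under $\mathbb P$. Consider the strategy that follows the initial strategy for $m$ rounds. Afterwards, when the true answer is $x'$, it uses $\sum_x\pi_i(x)v_{xx'}\in\mathcal V_{x'}$. Let $\mathbb Q$ be its law, and let $\pi_i'$ be the analogue of $\pi_i$ under $\mathbb Q$. In the revealed case, both $\pi_i$ and $\pi_i'$ are the point mass at $q_i(Y)$.

For $i>m$, the laws of $A_i$ given $(O_{i-1},q_i)$ under $\mathbb P$ and $\mathbb Q$ are, respectively,

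$$\rho_i=\sum_x\pi_i(x)W_x,\qquad \nu_i=\sum_{x,x'}\pi_i(x)\pi_i'(x')v_{xx'}.$$

**A change of measure.** Define a law $\mathbb T$ on observations. It agrees with $\mathbb P$ on $O_m$. Later, it draws questions from the policy and answers from

$$\tau_i=\sum_{x,x'}\pi_i(x)\pi_i'(x')Q_{xx'}.$$

Joint convexity gives $D(\tau_i\|\rho_i)\le r$ and $D(\tau_i\|\nu_i)\le B(r)$.

The ratios $\tau_i/\rho_i$ and $\tau_i/\nu_i$ are at most a constant $K_0$ depending only on $W$ and $\mathcal V$. This holds because $Q_{xx'}\ll W_x$ and the members of $\mathcal V_{x'}$ are uniformly positive. In particular, $\mathbb T$ never reaches a history that is null under $\mathbb P$ or $\mathbb Q$. The log-ratios also have conditional second moments at most $\max_{0\le u\le K_0}u\ln^2u$.

Chebyshev's inequality for martingales now shows that, with $\mathbb T$-probability tending to one,

$$\sum_{i>m}\ln\frac{\tau_i}{\rho_i}(A_i)\le(n-m)r+n^{2/3},\qquad \sum_{i>m}\ln\frac{\tau_i}{\nu_i}(A_i)\le(n-m)B(r)+n^{2/3}.$$

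Let $\Lambda=\ln(\mathbb P/\mathbb Q)(O_m)$. By (4) or (5), $\mathbf E\Lambda\le nb'$ for infinitely many $n$. Its negative part has mean at most $\mathbf E\exp(-\Lambda)\le1$. For those $n$, Markov's inequality gives $\mathbb P(\Lambda>nb)\le(nb'+1)/(nb)$.

So there is a constant $\gamma>0$ such that, for infinitely many $n$, both sum bounds and $\Lambda\le nb$ hold with $\mathbb T$-probability at least $\gamma$. Split this event by the verdict and change measure on each part:

$$\gamma\le\alpha\exp\big((n-m)r+n^{2/3}\big)+\beta\exp\big(nb+(n-m)B(r)+n^{2/3}\big).$$

The first term tends to zero, so $E\le b+(1-t)B(r)$. Let $b\downarrow\liminf_nG_n(t)$ and $r\uparrow F/(1-t)$, using continuity of $B$ on $(0,\infty)$. ∎

At $t=0$, the revealed case of (8) gives $E\le B(F)$. A question-player for the hidden game is also one for the revealed game, so this condition is necessary in both.

*Claim.* In both cases of the table, every achievable rate satisfies $R\le\int_0^1\mathcal R_*(g)$.

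*Proof.* Fix $\theta\in(0,1)$. Let $-\lambda(t)$ be the right derivative of $\mathcal R_*$ at $\theta g(t)<D^*$. The function $\lambda$ is bounded, nonnegative, nonincreasing, and constant on $[0,t_0)$. By (7) and concavity, for every $P$ and $t$,

$$I(P)\le\mathcal R_*(\theta g(t))-\lambda(t)\big(d(P)-\theta g(t)\big).$$

Substitute $P=P_{\lceil nt\rceil}$, take expectations, and integrate over $t$.

For $0\le u<\lambda(0)$, the set $\{t:\lambda(t)>u\}$ is an initial interval with right endpoint $t_u^+\ge t_0$. Writing $\lambda$ as the integral of the indicators of these sets and using (6) gives

$$\frac1n\sum_i\mathbf E\,I(P_i)\le\int_0^1\mathcal R_*(\theta g)-\int_0^{\lambda(0)}\big[G_n(t_u^+)-\theta h(t_u^+)\big]\,du.$$

Here $h(t_u^+)\ge0$ by (6). By (8) and Fatou's lemma, the last integral has nonnegative lower limit. Now (3) yields $R\le\int_0^1\mathcal R_*(\theta g)$. Let $\theta\uparrow1$. ∎

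Two cases remain. Under condition (c)(2), concavity of $I$ and linearity of $L$ give $\mathcal R=\mathcal R^{\rm rev}$, so (a) supplies the converse. Under condition (c)(3), $B\equiv D^*$, so $h(t)=E-(1-t)D^*$ and $g\equiv E$. Theorem 4.1 then supplies the converse. This completes the proof of Theorem 4.2. ∎

#### Corollary 4.1

*Proof.* Fix $z$. The transmitter and its sensing outputs form a revealed game. The proof of (8) does not use the object guess, so it applies here, along any sequence of lengths tending to infinity.

Let $\bar P_i$ be the law of the $i$th input in state $z$. Linearity gives $\mathbf E\,L(P_i)=L(\bar P_i)$. Given the current input, the receiver's current output is independent of the message and the past. Its information about the message is therefore at most $\sum_iI(\bar P_i)$. The last claim, with $\bar P_i$ in place of $P_i$, proves necessity.

For sufficiency, use $O(\sqrt n)$ pilot rounds cycling through all inputs. Since $B_z(E)>0$, the sensing channels differ. The transmitter thus forms a guess $\hat z$ that is correct with probability tending to one.

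If the receiver's two channels differ, it learns $z$ from the same pilots. If they coincide and have positive capacity, the transmitter sends $\hat z$ in $O(\sqrt n)$ further rounds. If their common capacity is zero, then $R=0$ and no decoding is needed.

Now run the policy for Theorem 4.2(a), with state $\hat z$ as the cooperative player. Random coding supplies codes that the receiver decodes and whose sensing outputs pass the live tests. Both detection errors have exponent $E$ for every message, whichever $\hat z$ was chosen. Keeping the better half of each policy's messages makes the maximal decoding error vanish. Finally, index the two policies by a common message set of the smaller size. ∎

#### Proposition 4.1

*Proof.* Here $L\equiv\mathrm{kl}(p\|s)$. Let $u\in[p,\frac12]$ be the probability of the rarer answer under $PW$. Then

$$I(P)=C-\mathrm{kl}(u\|\tfrac12),\qquad T(P)=\mathrm{kl}(u\|\bar s)=\mathrm{kl}(u\|\tfrac12)+a(u),$$

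where $a$ is affine and nonincreasing. A design of rate $R$ has $\mathbf E\,\mathrm{kl}(u\|\frac12)\le\mathrm{kl}(u_R\|\frac12)$. Jensen's inequality then gives $\mathbf Eu\ge u_R$. Hence $\mathbf E\,T(P)\le\mathrm{kl}(u_R\|\bar s)$, with equality when $u\equiv u_R$. Apply Theorem 4.1. ∎

#### Theorem 4.3

*Proof.* A scripted policy assigns each object a codeword of true answers. For (a) and (b), let $\mathbb P,\mathbb Q$ be the laws of the answer string, and let $\mathbb U$ be uniform on $\{0,1\}^n$. The mutual information between the goal and the cooperative answers equals $nC-D(\mathbb P\|\mathbb U)$. By Fano's inequality,

$$\Delta:=D(\mathbb P\|\mathbb U)\le n(C-R)+o(n).$$

**(a)** Let $S$ be the self-adjoint operator that flips each bit independently with probability $\xi\le\frac12$, where $(1-2\xi)^2=(1-2s)/(1-2p)$. With $f=\mathbb P/\mathbb U$, we have $\mathbb Q/\mathbb U=S^2f$. By Jensen's inequality,

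$$\mathbf E_{\mathbb U}[f\ln S^2f]\ge\mathbf E_{\mathbb U}[f\,S(\ln Sf)]=\mathbf E_{\mathbb U}[Sf\ln Sf]\ge0.$$

So $D(\mathbb P\|\mathbb Q)\le\Delta$. Together with (1) and Proposition 4.1, this proves the upper bound.

For $R<C$, draw $\lceil\exp(nR)\rceil$ uniform codewords. Declare $\mathtt{CP}$ if some codeword's Hamming distance from the answers is within $n^{2/3}$ of $np$, and guess such a codeword.

Under either player, some wrong codeword qualifies with probability at most $\exp(-n(C-R)+o(n))$. The true codeword qualifies with probability tending to one under cooperation. Otherwise it qualifies with probability $\exp(-n\,\mathrm{kl}(p\|s)+o(n))$. By Markov's inequality, some codebook has all three errors at most four times their averages. At $R=C$, use capacity-achieving codes and always declare $\mathtt{CP}$.

**(b)** Since $s\le1-p$, the law $\mathbb Q$ arises from $\mathbb P$ by independent bit flips. So $D(\mathbb Q\|\mathbb U)\le\Delta$.

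Marton's (1986) inequality states that any law $\mathbb P'$ on $\{0,1\}^n$ can be coupled with $\mathbb U$ at expected Hamming distance at most $\sqrt{nD(\mathbb P'\|\mathbb U)/2}$. Hence $\mathbb P$ and $\mathbb Q$ can be coupled at expected distance at most $\sqrt{2n\Delta}$. Changing one bit changes $\ln\mathbb Q$ by at most $\ln\frac s{1-s}$. Therefore

$$D(\mathbb P\|\mathbb Q)=\Delta+\mathbf E_{\mathbb P}\ln\frac{\mathbb U}{\mathbb Q}\le\Delta-D(\mathbb Q\|\mathbb U)+\sqrt{2n\Delta}\,\ln\frac s{1-s}.$$

Now apply (1).

**(c)** Let $\mathcal X$ be the vertex set and $\mathcal A=\mathcal X\cup\{\text{n/a}\}$. The cooperative player says the true answer $x$. The other player says $x$ and each of its neighbors with probability $1/N$ apiece, and otherwise says n/a.

Use a maximum independent set of the $n$th strong power as the codebook. Declare $\mathtt{CP}$ exactly when the answers form a codeword. Then $\mathbf{oer}=\alpha=0$ and $\beta=N^{-n}$, which achieves rate $\ln\Theta(G)$.

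Conversely, let $\mathcal C$ consist of the codewords of objects that, under cooperation, are guessed correctly with verdict $\mathtt{CP}$. These codewords are distinct, and $|\mathcal C|\ge M/2$ for large $n$. Let $\bar d$ be the average degree that $\mathcal C$ induces in the strong power. Then

$$\beta\ge\frac{|\mathcal C|}M(1+\bar d)N^{-n}.$$

Miss exponent $\ln N$ forces $1+\bar d\le\exp(o(n))$. By Turán's theorem, $\mathcal C$ contains an independent set of size at least $|\mathcal C|/(1+\bar d)$. Hence $M\le\Theta(G)^n\exp(o(n))$. ∎

## 5 Examples

We apply the results to noisy versions of the human strategies reported by Sicilia et al. The table gives the largest miss exponents in the binary game with $p=0.1$, where $C\approx0.368$.

| Non-cooperative player | Rate $0$ | Rate $C$, adaptive | Rate $C$, scripted |
|---|---|---|---|
| Contradiction, $s=0.9$ | 1.758 | 0.511 | 0 |
| Fair-coin spam, $s=0.5$ | 0.368 | 0 | 0 |
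| Carelessness, $s=0.2$ | 0.037 | 0.037 | 0 |

**Spamming.** If $\mathcal V_x$ does not depend on $x$, the type is contrarian, so Theorem 4.2 is exact. Against a fair coin in the binary game, $\mathcal R(E)=C-E$. Every unit of detection exponent then costs a unit of search rate.

This player is *effective* in the sense of Sicilia et al., since every policy has object error $1-1/M$ against it. Effectiveness therefore does not make the two objectives complementary at the level of exponents. This is consistent with their Proposition 4.1, which concerns an upper bound on the error.

**Absolute Contradiction.** Every binary type with $s\ge\frac12$ is contrarian. Indeed, for $u\in[0,1]$ and $u'=\min\{u,1-u\}$, we have $\mathrm{kl}(u'\|p)\le\mathrm{kl}(u\|p)$ and $\mathrm{kl}(u'\|1-s)\le\mathrm{kl}(u\|s)$.

For $p=0.1$ and $s=0.9$, the best exponent of $\mathbf{cer}$ with no search task is $\ln\frac53$. Numerical evaluation of Theorem 4.2 at this exponent gives a rate of about $0.35$. Optimal detection thus retains about 94% of the full search rate.

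**Alternate Goal Objects.** A player who draws a fresh uniform goal and then cooperates produces exactly the cooperative distribution of dialogues. No policy detects it in the hidden game. Accordingly, $L=T=0$ when every $\mathcal V_x$ contains all the cooperative answer distributions.

## 6 Conclusion

In twenty questions, the cost of detecting non-cooperation can be computed. Search depends on how a question divides the remaining candidates. Detection also depends on what the question says about eliminated objects, and on when the evidence is gathered. Policies with the same search rate can therefore have very different detection exponents.

When both errors decay exponentially and the goal is hidden, we have proved optimality only under the conditions of Theorem 4.2(c). For $p=0.1$, these leave open the binary games with $s$ between about $0.285$ and $0.5$. Our results are also asymptotic, and assume unrestricted questions and known answer models. Whether trap questions help in short natural-language dialogues is an empirical matter that we have not tested.

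## 7 Ethical Considerations

This work uses no human data. The verdict $\mathtt{NC}$ means only that the answers do not fit a cooperative model. A person who misunderstands the questions may receive the same verdict, so it should not be read as evidence of intent.
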